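\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\D}{\mathbb D}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\renewcommand{\d}{\,\mathrm d}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\title{Finite-dimensional attractors and the threshold for stochastic flows with bounded measurable drift in Hilbert space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
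Let $A$ be a positive self-adjoint operator with trace-class inverse on a Hilbert space $H$, let $W$ be a cylindrical Brownian motion and let $b\colon\R\times H\to H$ be Borel with $|b|\le M$. We study all mild solutions, adapted or not, of $\mathrm dY=(-AY+b(t,Y))\d t+\mathrm dW$. The equation has a compact pullback attractor whose box dimension, at any given time, is almost surely bounded in terms of $A$ and $M$ alone. Without noise this fails even for continuous $b$. Almost surely, solutions exist for all initial data and can branch only at their initial instant. Whether they can branch there depends on the eigenvalues $\lambda_n$ of $A$. There are absolute constants $c_*,C_*>0$ such that every such drift generates a continuous stochastic flow if $\liminf\lambda_n/(n\log^2n)>C_*M^2$. If $\limsup\lambda_n/(n\log^2n)<c_*M^2$, some time-dependent drift with a single non-zero component has almost surely a dense set of initial data with several solutions.
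\end{abstract}

\section{Introduction}

Let $H$ be an infinite-dimensional real Hilbert space and let $A$ be a self-adjoint operator with an orthonormal basis of eigenvectors $(e_n)_{n\ge1}$ such that
\begin{equation}\label{trace}
Ae_n=\lambda_ne_n,\qquad 0<\lambda_1\le\lambda_2\le\dots,\qquad \sum_n\lambda_n^{-1}<\infty .
\end{equation}
We assume this throughout. It implies that $N(\lambda):=\#\{n:\lambda_n\le\lambda\}$ is $o(\lambda)$. Let $W$ be a two-sided cylindrical Brownian motion and $\cF_t$ the completed $\sigma$-algebra of its increments up to time $t$. The stationary Ornstein--Uhlenbeck process $Z_t=\int_{-\infty}^te^{-(t-r)A}\d W_r$ has continuous paths in $H$ \cite{IMMTZ90}.

Fix $M>0$ and a Borel map $b\colon\R\times H\to H$ with $|b|\le M$. For a given path of $Z$, a \emph{solution} of $\mathrm dY=(-AY+b(t,Y))\d t+\mathrm dW$ from $(s,x)$ is any continuous function with
\begin{equation}\label{eq}
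Y_t=Z_t+e^{-(t-s)A}(x-Z_s)+\int_s^te^{-(t-r)A}b(r,Y_r)\d r,\qquad t\ge s .
\end{equation}
No adaptedness is required, and $(s,x)$ may depend on the whole path.

We prove three results, in which $c_*,C_*>0$ are absolute constants.
\begin{enumerate}
\item Almost surely, \eqref{eq} has a solution from every $(s,x)$, and no solution branches after its initial instant (Theorem \ref{nobranch}).
\item There is a compact pullback attractor $(\cA_t)$, and for each $t$ its upper box dimension satisfies almost surely
\begin{equation}\label{dim}
\dim\cA_t\le35n_*+8,\qquad n_*:=\max\big(\{0\}\cup\{n:\lambda_n\le C_*M^2n\}\big)<\infty
\end{equation}
(Theorem \ref{attractor}). For the Dirichlet Laplacian on $[0,1]$ this gives $\dim\cA_t\le CM^2+8$.
\item If $\liminf\lambda_n/(n\log^2n)>C_*M^2$, then almost surely the solution is unique for all $(s,x)$ at once and defines a continuous flow (Theorem \ref{flow}). If $\limsup\lambda_n/(n\log^2n)<c_*M^2$, both statements fail for a time-dependent drift with values in $\R e_1$ (Theorem \ref{counter}).
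\end{enumerate}
Thus for $\lambda_n\asymp n\log^pn$ with $p>1$, all bounded Borel drifts generate continuous flows if and only if $p>2$, while the attractor is finite-dimensional for every such $p$. We do not claim that \eqref{dim} is optimal in $M$.

Finite dimensionality is an effect of the noise. Let $\pi$ be the nearest-point projection onto the compact convex set $\{|A^2x|\le1\}$. Then $b=A\pi$ is bounded and continuous, and every point of this infinite-dimensional set is an equilibrium of $\dot y=-Ay+b(y)$. The classical dimension bounds for deterministic and random attractors \cite{Lad82,Deb98} use Lipschitz or derivative bounds on the nonlinearity.

In $\R^d$, Davie \cite{Dav07} proved uniqueness for almost every Brownian path, and Shaposhnikov \cite{Sha14} obtained it for all initial data at once by means of the flow. In Hilbert space, pathwise uniqueness is proved in \cite{DF10,ABGS26} for H\"older drifts and in \cite{DFPR13} for bounded Borel drifts and almost every initial point. Butkovsky and Mytnik \cite{BM19} constructed the flow for the heat equation on the line when the drift is composition with a bounded scalar function. Wresch \cite{Wre16,Wre17} took up Davie's problem under \eqref{trace}, for a fixed initial point and drifts with very rapidly decaying components. Theorem \ref{counter} shows that no decay condition on the components can give uniqueness for all initial data at once under \eqref{trace} alone.

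The starting point of \cite{Wre16} is a Gaussian bound for $\|h\|_\infty^{-1}\int_0^1[b(t,Z_t+h_t)-b(t,Z_t)]\d t$. We use its method but not its Theorem 2.3, which needs a restriction on the shift: for $b(x)=c\operatorname{sgn}(x_n)e_1$ and $h=\lambda_n^{-1/2}e_n$ the mean of this quotient has order $\lambda_n^{1/2}$. Our substitute is Proposition \ref{twopoint}, a dimension-free Gaussian bound for
\[
\log\Big(1+\frac{|Y^x_t-Y^y_t-e^{-tA}(x-y)|}{|x-y|}\Big).
\]
It uses the transformation of Zvonkin and Veretennikov \cite{Zvo74,Ver80} and a non-stationary form of the $L^2$ Hessian bound in \cite{DFPR13}. A second estimate, Proposition \ref{average}, is uniform over shifts. It combines the forward and backward martingales of \cite{LZ88,Sha14,Wre16} with the Gaussian smoothing familiar from PAC-Bayesian bounds \cite{Cat07}. Section 3 gives a version in expectation of Ladyzhenskaya's covering argument. In Section 4 we compare an arbitrary solution with smooth flows restarted along it. This is Shaposhnikov's idea, but it has to be carried out on all time scales together, because a continuous limiting flow need not exist. Section 5 locates the threshold.

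\medskip\noindent\textbf{Notation.}
We write $h_k=2^{-k}$ and $\D_k=h_k\mathbb Z$. The Hilbert--Schmidt norm is $\|\cdot\|$, the closed centred ball of radius $r$ is $B_r$, and $\cN(F,r)$ is the least number of closed balls of radius $r$ covering $F$. The suprema and covering numbers below involve Borel families indexed by Polish spaces, so they are measurable for the completed $\sigma$-algebras by the projection theorem.

A map on $\R\times H$ is \emph{smooth} if, for some $d$, it is a $C_b^\infty$ function of $(t,x_1,\dots,x_d)$ with values in $\operatorname{span}(e_1,\dots,e_d)$. A \emph{smooth flow} is the solution map $\phi_{s,t}$ of \eqref{eq} for a smooth drift bounded by $M$. It is independent of $\cF_s$.

For any drift bounded by $M$ and any solution, $u=Y-Z$ satisfies
\begin{equation}\label{apriori}
\begin{aligned}
|u_t|&\le e^{-\lambda_1(t-s)}|u_s|+(1-e^{-\lambda_1(t-s)})M/\lambda_1,\\
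|A^{3/4}u_t|&\le|A^{3/4}e^{-(t-s)A}u_s|+C_AM .
\end{aligned}
\end{equation}
Hence the balls $\cB_t:=Z_t+B_R$, always taken with $R\ge M/\lambda_1$, are forward invariant. By the Arzel\`a--Ascoli theorem, solutions with bounded initial values form a relatively compact family for locally uniform convergence on $(s,\infty)$. The same holds on $[s,\infty)$ if the initial value is fixed.

\section{Exponential estimates}

Let $P_t$ be the transition semigroup of $Z$, $\cL$ its generator, $\mu$ the law of $Z_0$ and $Q_t=(2A)^{-1}(1-e^{-2tA})$. We have $e^{-2tA}Q_t^{-1}\le1/t$ and $Q_t^{-1}\le2A+1/t$. The Cameron--Martin formula, with the inequalities of Bessel and Cauchy--Schwarz, gives for bounded Borel $f\colon H\to H$
\begin{equation}\label{grad}
\|\nabla P_tf\|\le t^{-1/2}\sup|f|,\qquad P_t|f|(x+y)\le e^{|y|^2/(2t)}\big(P_t|f|^2(x)\big)^{1/2}.
\end{equation}

\begin{pro}\label{twopoint}
There is an absolute constant $c_0\in(0,1]$ with the following property. Let $\phi$ be a smooth flow, $x\ne y$, $0<\tau\le(8M)^{-2}$ and
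\[
\xi:=\sup_{s\le t\le s+\tau}\frac{|\phi_{s,t}(x)-\phi_{s,t}(y)-e^{-(t-s)A}(x-y)|}{|x-y|}.
\]
Then $\P[\log(1+\xi)>z]\le2\exp\big(-c_0z^2/(M^2\tau)\big)$ for all $z>0$.
\end{pro}

\begin{proof}
The numerator involves only the first $d$ coordinates, so we work in $\R^d$. Let $s=0$, write $b$ for the smooth drift and put $\eps=M\sqrt\tau\le1/8$.

\step{Step 1: The transformation.}
The functions $U_j(t,x)=\E\int_t^\tau e^{-\lambda_j(r-t)}b_j(r,\phi_{t,r}(x))\d r$ have bounded spatial derivatives of all orders and solve
\[
\partial_tU_j+\cL U_j-\lambda_jU_j=-f_j,\qquad U_j(\tau,\cdot)=0,\qquad f:=b+(\nabla U)b .
\]
Thus $U(t)=\int_t^\tau e^{-(r-t)A}P_{r-t}f(r)\d r$. By \eqref{grad}, $\sup\|\nabla U\|\le2\eps(1+\sup\|\nabla U\|)$, so $\|\nabla U\|\le4\eps$ and $|f|\le2M$.

Let $\zeta$ be the Ornstein--Uhlenbeck process started at any point at a time $t_0<\tau$. Put $w_j=\nabla U_j$ and, evaluating all functions at $(t,\zeta_t)$,
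\[
\mathcal E(t)=\E\sum_j\big(\|\nabla w_j\|^2+2|A^{1/2}w_j|^2+2\lambda_j|w_j|^2\big).
\]
Since $(\partial_t+\cL)w_j=(A+\lambda_j)w_j-\nabla f_j$, It\^o's formula for $|w_j|^2$ and Gaussian integration by parts give
\[
\int_{t_0}^\tau\mathcal E\d t\le2\int_{t_0}^\tau\sum_j\E\langle w_j,\nabla f_j\rangle\d t=2\int_{t_0}^\tau\sum_j\E[f_j\,\delta w_j]\d t .
\]
Here $\delta w=\langle Q_{t-t_0}^{-1}(\zeta_t-\E\zeta_t),w\rangle-\operatorname{div}w$. The identity $\E(\delta w)^2=\E|Q_{t-t_0}^{-1/2}w|^2+\E\operatorname{tr}[(\nabla w)^2]$ shows that $\sum_j\E(\delta w_j)^2\le\mathcal E(t)+16\eps^2/(t-t_0)$. Therefore
\[
\int_{t_0}^\tau\mathcal E\d t\le4M\int_{t_0}^\tau\Big(\sqrt{\mathcal E}+\frac{4\eps}{\sqrt{t-t_0}}\Big)\d t\le\frac12\int_{t_0}^\tau\mathcal E\d t+40\eps^2 .
\]
Let $q=\sum_j(\|\nabla w_j\|^2+\lambda_j|w_j|^2)$. We have shown that $\E\int_{t_0}^\tau q(t,\zeta_t)\d t\le80\eps^2$ for every starting time and point. Khasminskii's lemma yields $\E\exp\big(\int_0^\tau q(t,\zeta_t)\d t/(160\eps^2)\big)\le2$.

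\step{Step 2: A moment of order $1/\eps$.}
Let $X,X'$ be the solutions from $x,y$. Each $X^\theta=\theta X+(1-\theta)X'$, $\theta\in[0,1]$, is an Ornstein--Uhlenbeck process with an additional adapted drift bounded by $M$. Put $\bar q_t=\int_0^1q(t,X^\theta_t)\d\theta$ and $V=\int_0^\tau\bar q_t\d t$. Girsanov's theorem and the inequalities of Cauchy--Schwarz and Jensen give
\begin{equation}\label{V}
\E\exp\big(V/(320\eps^2)\big)\le\sqrt2\,e^{\eps^2/2}\le2 .
\end{equation}
Let $\Delta$, $G$ and $\Sigma$ be the differences $X-X'$, $U(t,X)-U(t,X')$ and $\nabla U(t,X)-\nabla U(t,X')$, each divided by $|x-y|$. Then $|G|\le4\eps|\Delta|$ and $|A^{1/2}G|^2+\|\Sigma\|^2\le\bar q|\Delta|^2$. The process $\Theta_t=\Delta_t+G_t-e^{-tA}\Delta_0$ satisfies
\[
\mathrm d\Theta=(-A\Theta+2AG)\d t+\Sigma\d W .
\]
Put $\rho=(\eps^2+|\Theta|^2)^{1/2}$, so that $\rho_0\le5\eps$ and $|\Delta|\le2(1+\rho)$. As $\langle\Theta,-A\Theta+2AG\rangle\le|A^{1/2}G|^2$, the drift of $\log(1+\rho)$ is at most $4\bar q(1+\rho)/\rho\le8\bar q/\eps$. Its martingale part $\mathsf m$ has $\langle\mathsf m\rangle_\tau\le4V$. The variable $S=\sup_t\big(\mathsf m_t/\eps-\langle\mathsf m\rangle_t/(2\eps^2)\big)$ satisfies $\P[S>z]\le e^{-z}$. Since $1+\xi\le(1+8\eps)\sup_t(1+\rho_t)$, we obtain
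\[
\eps^{-1}\log(1+\xi)\le13+10V/\eps^2+S .
\]
With \eqref{V} this gives $\E(1+\xi)^{c/\eps}\le2$ for an absolute $c\in(0,1]$.

\step{Step 3: Splitting the interval.}
Divide $[0,\tau]$ into $n$ equal parts. Let $\xi_i$ be the relative error on the $i$-th part, computed from the positions of $X,X'$ at its left end. As $e^{-tA}$ is a contraction, $1+\xi\le\prod_i(1+\xi_i)$. Step 2 and the Markov property give
\[
\P[\log(1+\xi)>z]\le2^n\exp(-cz\sqrt n/\eps).
\]
For $n=\lceil c^2z^2/(4\eps^2)\rceil$ this is at most $2\exp(-c^2z^2/(4\eps^2))$.
\end{proof}

For $J=[t_0,t_0+\delta]$ with $\delta\le1$, let $\cU_R(J)$ be the set of paths
\begin{equation}\label{U}
u_t=e^{-(t-t_0)A}y+\int_{t_0}^te^{-(t-s)A}\gamma_s\d s,\qquad|A^{3/4}y|\le R,\quad\sup_s|\gamma_s|\le R .
\end{equation}
It is compact in $C(J;H)$. Restrictions of its elements to a subinterval $J'$ belong to $\cU_{5R}(J')$.

\begin{pro}\label{average}
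For $R,p\ge1$ there is $C=C(A,R,p)$ such that, for all Borel $f\colon J\times H\to B_1$ and $0<\rho\le1$,
\[
\bigg\|\sup_{u\in\cU_R(J)}\Big|\int_J(f-P_\rho f)(t,Z_t+u_t)\d t\Big|\bigg\|_{L^p(\P)}\le C\sqrt{\log(2/\rho)}\,\big(\delta\rho^{1/30}+\delta^{1/2}\rho^{3/10}\big).
\]
\end{pro}

\begin{proof}
By dominated convergence and Fatou's lemma, the class of maps $f$ satisfying the bound is closed under pointwise limits. So we may assume that $f$ is smooth. Put $g=P_rf-P_{3r}f$, so that $P_rg=P_{2r}f-P_{4r}f$. It suffices to prove the bound with $P_rg$ in place of $f-P_\rho f$ and $r$ in place of $\rho$, and then to sum over $r=\rho/4,\rho/8,\dots$.

\step{Step 1: Time reversal.}
The function $V=\int_r^{3r}P_sf\d s$ satisfies $\cL V=-g$ and $\|\nabla V\|\le2\sqrt r$. Apply It\^o's formula to $V$ along $Z$ and along its time reversal on $J$, which has the same law. On adding the two identities, the boundary terms and the terms with $\partial_tV$ cancel. Hence $2\int_Jg(t,Z_t)\d t$ is the sum of the terminal values of a forward and a backward martingale, whose integrands have Hilbert--Schmidt norm at most $2\sqrt r$. By It\^o's formula their moments of order $2k$ are at most $(2k-1)!!\,(4r\delta)^k$. So, with an absolute $C_0$,
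\begin{equation}\label{Gamma}
\E e^{2\Gamma(Z)}\le2,\qquad\Gamma(z):=\frac1{C_0r\delta}\Big|\int_Jg(t,z_t)\d t\Big|^2 .
\end{equation}

\step{Step 2: Low modes.}
Let $\lambda=r^{-2/5}$ and $\eta=r^{8/15}$, and let $\Pi$ project onto the modes with $\lambda_n\le\lambda$. Its rank is at most $C\lambda$. Two paths in $\cU_R(J)$ which are $\eta$-close on $J\cap(t_0+\eta\mathbb Z)$ are $C\eta$-close on $J$. Thus $\Pi\,\cU_R(J)$ contains a $C\eta$-net $S$ for the supremum norm with
\[
\log|S|\le C\lambda(1+\delta/\eta)\log(2/r).
\]
By \eqref{grad}, replacing $\Pi u$ by a nearest $\bar u\in S$ changes the integral of $P_rg$ by at most $C\delta\eta r^{-1/2}=C\delta r^{1/30}$.

\step{Step 3: High modes.}
Let $Z'$ be an independent copy of $Z$, with expectation $\E'$, and let $T=(1-e^{-2rA})^{1/2}$. Then $\widehat Z=e^{-rA}Z+TZ'$ has the law of $Z$. For this law on $C(J;H)$, the path \eqref{U} has squared Cameron--Martin norm $2|A^{1/2}y|^2+\int_J|\gamma|^2$. Since $T^{-2}e^{-2rA}\le(2rA)^{-1}$, the path $v=T^{-1}e^{-rA}(1-\Pi)u$ satisfies
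\[
|v|_{\mathrm{CM}}^2\le R^2r^{-1}(\lambda^{-3/2}+\delta\lambda^{-1}).
\]
Moreover,
\[
P_rg\big(t,Z_t+\bar u_t+(1-\Pi)u_t\big)=\E'g\big(t,e^{-rA}(Z_t+\bar u_t)+T(Z'_t+v_t)\big).
\]
The law of $Z'+v$ has relative entropy $|v|^2_{\mathrm{CM}}/2$ with respect to that of $Z'$. Jensen's inequality and the entropy inequality therefore give, for all $u$ simultaneously,
\[
\Big|\int_JP_rg\big(t,Z_t+\bar u_t+(1-\Pi)u_t\big)\d t\Big|^2\le C_0r\delta\Big(\tfrac12|v|^2_{\mathrm{CM}}+\log|S|+\log\Xi\Big),
\]
where $\Xi=|S|^{-1}\sum_{\bar u\in S}\E'\exp\Gamma(\widehat Z+e^{-rA}\bar u)\ge1$. The paths $e^{-rA}\bar u$ have bounded Cameron--Martin norm, so $\E\Xi\le C$ by \eqref{Gamma} and Cauchy--Schwarz. The right-hand side is at most
\[
C\log(2/r)\,(\delta r^{3/5}+\delta^2r^{1/15})+C_0r\delta\log\Xi ,
\]
which proves the claim.
\end{proof}

\begin{cor}\label{approx}
There are smooth drifts $b^k$ bounded by $M$ such that the following holds almost surely. For every $R$, all sufficiently large $k$, all $J=[s,s+h_k]$ with $s\in\D_k\cap[-R,R]$, and all $u,u'\in\cU_R(J)$ with $\sup|u-u'|\le Rh_k$,
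\begin{gather}
\int_J|b-b^k|(r,Z_r+u_r)\d r\le4^{-k},\label{app1}\\
\sup_{t\in J}\Big|\int_s^te^{-(t-r)A}\big[b(r,Z_r+u_r)-b(r,Z_r+u'_r)\big]\d r\Big|\le h_k^{1.04}.\label{app2}
\end{gather}
\end{cor}

\begin{proof}
Let $b'$ be smooth and bounded by $M$. Proposition \ref{average} for $f=|b-b'|e_1/(2M)$, together with \eqref{grad}, gives
\[
\E\sup_{u\in\cU_R(J)}\int_J|b-b'|(r,Z_r+u_r)\d r\le C\rho^{1/40}+e^{C/\rho}\|b-b'\|_{L^2(J\times H,\,\mathrm dt\otimes\mu)}.
\]
This can be made arbitrarily small by choosing first $\rho$ and then $b'$. Choose $b^k$ so that these expectations, with $R=k$ and summed over $s\in\D_k\cap[-k,k]$, total at most $8^{-k}$. The Borel--Cantelli lemma gives \eqref{app1}.

For \eqref{app2}, fix $t$ and take $\delta=h_k$, $\rho=\delta^{11/6}$ and $f(r,x)=M^{-1}1_{r\le t}\,e^{-(t-r)A}b(r,x)$. The part $P_\rho f$ contributes at most $C\delta^2\rho^{-1/2}=C\delta^{13/12}$. The supremum over $u,u'$ of the rest has $L^p$ norm at most $C\delta^{1.05}\sqrt{\log(2/\delta)}$. Markov's inequality with $p=400$ and the Borel--Cantelli lemma give the bound $\frac12\delta^{1.04}$ for all $J$ and all $t\in J\cap\D_{2k}$. Other values of $t$ add at most $2M\delta^2$.
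\end{proof}

From now on $\phi^k$ denotes the smooth flow of $b^k$.

\begin{lem}\label{closed}
Almost surely the following holds for all $s<T$. If $Y^k$ solves \eqref{eq} on $[s,T]$ with drift $b^k$ or $b$, and $Y^k\to Y$ uniformly along a subsequence, then $Y$ solves \eqref{eq} with drift $b$. In particular there is a solution on $[s,\infty)$ from every $(s,x)$.
\end{lem}

\begin{proof}
Let $J\subset(s,T]$ be a dyadic interval of length at most one. By \eqref{apriori}, all $Y^k-Z$ and their limit lie in one set $\cU_R(J)$. By \eqref{app1}, $\int_J|b-b^i|(r,Z_r+u_r)\d r\le2^{-i}$ on this set for large $i$. Since each $b^i$ is continuous, the drifts along $Y^k$ converge to $b(\cdot,Y)$ in $L^1(J;H)$. They are bounded, so they converge in $L^1([s,T];H)$. Existence follows by taking a limit point of $\phi^k_{s,\cdot}(x)$.
\end{proof}

\section{A covering estimate}

Throughout this section $\phi$ is a smooth flow. Separating low and high modes and comparing volumes gives
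\begin{equation}\label{ell}
\cN(e^{-\tau A}B_1,2^{-i})\le\exp\big(3iN(2i/\tau)\big),\qquad i\ge1 .
\end{equation}

\begin{pro}\label{cover}
There is an absolute constant $c_1>0$ with the following property. Suppose that $0<a\le c_1/M^2$, $D\ge0$ and $N(\lambda)\le a\lambda+D$ for all $\lambda>0$. Let $(F_t)_{s<t\le T}$ be adapted random sets with $F_t\subset\phi_{t',t}(F_{t'})$ for $s<t'<t$. If $\E\cN(F_t,r)\le\nu$ for all $t$, then for all $t$ and all integers $j\ge0$
\[
\E\cN(F_t,r2^{-j})\le\nu\exp\Big(\frac{800aj^2}{t-s}+(24D+5)j\Big).
\]
\end{pro}

\begin{proof}
Let $s=0$, $r_j=r2^{-j}$, $\alpha=800a$ and $\beta=24D+5$. Put $n_t(j)=\E\cN(F_t,r_j)$ and $\bar n_t(j)=\nu\exp(\alpha j^2/t+\beta j)$, and let $\Lambda$ be the supremum of $n_t(j)/\bar n_t(j)$ over $t\le T$ and $j\ge0$.

\step{Step 1: $\Lambda$ is finite.}
The map $\phi_{t/2,t}-e^{-tA/2}$ is Lipschitz, uniformly in $t\le T$, and has finite-dimensional range. Cover $F_{t/2}$ at radius $r$ and apply \eqref{ell} to the image of each ball. This gives $n_t(j)\le\nu\exp(C'j+48aj^2/t)$, with $C'$ depending on $T$, $D$ and the drift. Hence $\Lambda<\infty$.

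\step{Step 2: A recursion.}
Let $\tau<t$ with $M^2\tau\le1/64$, and let $\psi=\phi_{t-\tau,t}-e^{-\tau A}$. Condition on $\cF_{t-\tau}$ and let $S_i$ be the set of centres of a minimal cover of $F_{t-\tau}$ at radius $r_i$. For $l\ge1$, give each $z\in S_{j+l}$ a parent $z'\in S_{j+l-1}$ with $|z-z'|\le3r_{j+l}$. Mark all points of $S_j$, and mark $z\in S_{j+l}$ if
\[
|\psi(z)-\psi(z')|>r_j2^{-l/2}/12 .
\]
Since $\log(1+2^{l/2}/36)\ge l/40$, Proposition \ref{twopoint} bounds the probability of this event by $2\exp(-c_0l^2/(1600M^2\tau))$.

If $z^*$ is the nearest marked ancestor of $z$, possibly $z$ itself, then $|z-z^*|\le3r_j$ and $|\psi(z)-\psi(z^*)|\le r_j/4$. So
\[
\phi_{t-\tau,t}(z)\in\phi_{t-\tau,t}(z^*)+e^{-\tau A}B_{3r_j}+B_{r_j/4}.
\]
By \eqref{ell} with $i=4$, this set is covered by $e^{12N(8/\tau)}$ balls of radius $r_{j+1}$. When finitely many points are marked, the union of all these balls is closed, and by continuity it contains $F_t$. Consequently
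\begin{equation}\label{rec}
n_t(j+1)\le2e^{12N(8/\tau)}\sum_{l\ge0}\exp\Big(-\frac{c_0l^2}{1600M^2\tau}\Big)\,n_{t-\tau}(j+l).
\end{equation}

\step{Step 3: Choice of the time step.}
Choose $c_1$ so that $M^2\alpha\le c_0/1600$. Put $\sigma=\alpha(j+1)/t+\beta$ and $\tau=\alpha/(4\sigma)$. Then $M^2\tau\le1/64$ and $\tau\le t/(4j+4)$. It follows that
\[
\frac{(j+l)^2}{t-\tau}\le\frac{j(j+1)+3(j+1)l^2}{t},\qquad\text{and hence}\qquad\frac{\bar n_{t-\tau}(j+l)}{\bar n_t(j+1)}\le e^{-\sigma+3\sigma l^2}.
\]
The Gaussian factor in \eqref{rec} is at most $e^{-4\sigma l^2}$, and $12N(8/\tau)\le\sigma/2+12D$. Thus
\[
\frac{n_t(j+1)}{\bar n_t(j+1)}\le2\Lambda e^{12D-\sigma/2}\sum_{l\ge0}e^{-\sigma l^2}\le4e^{-5/2}\Lambda\le\frac\Lambda2 .
\]
At $j=0$ the ratio is at most one by assumption. So $\Lambda\le\max(1,\Lambda/2)$, that is, $\Lambda\le1$.
\end{proof}

We will often use the following special case. Suppose that $h_k\le a\le c_1/M^2$ and $N(\lambda)\le a\lambda$ for $\lambda\ge2^k$. Taking $D=a2^k$ and $C_1=2000$ gives
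\begin{equation}\label{cover2}
\log\E\cN(F_t,r2^{-j})\le\log\nu+C_1a2^kj^2\qquad\text{for }t-s\ge h_k/2 .
\end{equation}

\begin{lem}\label{chain}
There is an absolute constant $C_2$ with the following property. Let $F$ be an $\cF_s$-measurable random set, let $r,h>0$ and $\sigma,\kappa\ge1$, and suppose that $\log\E\cN(F,r2^{-l})\le\kappa l^2$ for all integers $l\ge\sigma$. Assume that $\theta:=C_2M\sqrt{\kappa h}\le1/2$. Then, outside an event of probability at most $18e^{-\kappa\sigma^2}$, all $x,y\in F$ with $|x-y|\le r$ satisfy
\[
\sup_{s\le t\le s+6h}|\phi_{s,t}(x)-\phi_{s,t}(y)|\le2^{2\theta\sigma}(1+2^{4-\sigma})\,r .
\]
\end{lem}

\begin{proof}
Let $S_l$ be the centres of a minimal cover of $F$ at radius $r2^{-l}$. By Markov's inequality, $|S_l|\le e^{2\kappa l^2}$ except with probability $e^{-\kappa l^2}$. When these bounds hold, $S_l\cup S_{l+1}$ contains at most $4e^{16\kappa l^2}$ pairs. For $C_2$ large, Proposition \ref{twopoint} applies with $\tau=6h$. It shows that, given $\cF_s$, the distance of one pair grows by more than the factor $2^{\theta l}$ with probability at most $2e^{-17\kappa l^2}$. Summing over $l\ge l_0:=\lceil\sigma\rceil$ gives the stated probability. Outside the exceptional event, approximating $x$ and $y$ by points of the sets $S_l$ bounds the supremum by
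\[
2^{\theta l_0}(r+2r2^{-l_0})+3r\sum_{l\ge l_0}2^{-(1-\theta)l}\le2^{\theta l_0}(1+2^{4-l_0})\,r .\qedhere
\]
\end{proof}

\section{A finite dimensionality result}

The next proposition transfers the estimates for smooth flows to arbitrary solutions. By Lemma \ref{closed}, every solution may be assumed to exist for all later times.

\begin{pro}\label{shadow}
There is $m_0=m_0(A,M)$ such that the following holds almost surely. For every $m\ge m_0$, every dyadic $s_0$ and every solution $Y$ started strictly before $s_0$, with $s_1=s_0+h_m/2$,
\[
Y_t=\lim_{K\to\infty}\phi^K_{s_1,t}(Y_{s_1})\qquad\text{for all dyadic }t\in[s_1,s_0+h_m].
\]
\end{pro}

\begin{proof}
Let $a=c/M^2$, where the absolute constant $c\le c_1$ is fixed in Step 3. Choose $m_0\ge2$ with $h_{m_0}\le a$ and $N(\lambda)\le a\lambda$ for $\lambda\ge2^{m_0}$. By countability we may fix $m$ and take $s_0=0$. By \eqref{apriori} we may also fix $R$ and consider only solutions for which $|Y-Z|$ and $|A^{3/4}(Y-Z)|$ are at most $R$ on $[0,1]$. Let $K$ be large and write $\phi=\phi^K$.

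\step{Step 1: Constraints on all scales.}
A \emph{node} is a pair $(k,s)$ with $m\le k\le K$ and $s\in\D_k\cap(0,h_m]$. Put
\[
w(k,s)=K(h_k/s)^{1/4}\le K,\qquad L(k,s)=1.01k+0.02K-0.01w(k,s).
\]
Given points $y_s\in\cB_s$, $s\in\D_K\cap(0,h_m]$, let $X^s_t=\phi_{s,t}(y_s)$. With each node such that $s\ge2h_k$ we associate the constraint
\begin{equation}\label{constraint}
|X^s_t-X^{s-h_k}_t|<2^{-L(k,s)}\qquad\text{for }t\in[s,s+3h_k].
\end{equation}
We will show that $y_s=Y_s$ satisfies all the constraints.

For $t>s$, let $F(s,t)$ be the set of values $X^s_t$ over all families $(y_r)_{r\le t}$ that satisfy every constraint at all times before $t$. These sets are adapted, and $F(s,t)\subset\phi_{t',t}(F(s,t'))$ for $s<t'<t$.

\step{Step 2: The constraints limit the covering numbers.}
We claim that for every node, with $w=w(k,s)$, all $t\in[s+h_k/2,s+2h_k]$ and all real $l\ge0$,
\begin{equation}\label{claim}
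\log\E\cN\big(F(s,t),2^{-L(k,s)-l}\big)\le C_1a2^k\big(200(1+w)^2+2l^2\big).
\end{equation}
We use induction on $k$. If $s<6h_k$, which is always so for $k=m$, then $w\ge K/2$. Apply \eqref{cover2} with $r=R$, $\nu=1$ and $j=\lceil L(k,s)+l+\log_2R\rceil\le4w+l$.

If $s\ge6h_k$, let $s'$ be the one of $s-h_k$ and $s-2h_k$ that lies in $\D_{k-1}$, and put $\varrho=2^{-L(k,s-h_k)}$. For $s<t\le s+2h_k$, the constraints at $(k,s)$ and $(k,s-h_k)$ give $F(s,t)\subset F(s',t)+B_{2\varrho}$. We also have $t-s'\in[h_{k-1}/2,2h_{k-1}]$ and
\[
w(k-1,s')\le3^{1/4}w,\qquad L(k,s-h_k)\le L(k-1,s')+2(1+w).
\]
The induction hypothesis therefore yields, for all these $t$,
\[
\log\E\cN(F(s,t),3\varrho)\le C_1a2^{k-1}(200\sqrt3+8)(1+w)^2\le178\,C_1a2^k(1+w)^2 .
\]
Now apply \eqref{cover2} with $r=3\varrho$. The radius $2^{-L(k,s)-l}$ is reached for some $j\le l+3(1+w)$, and $j^2\le2l^2+18(1+w)^2$. This proves \eqref{claim}.

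\step{Step 3: The covering numbers limit the expansion.}
Take a node with $s\ge2h_k$. Put $t=s+h_k$ and $F=F(s,t)\cup F(s-h_k,t)$. Since $w(k,s-h_k)\le2^{1/4}w$, estimate \eqref{claim} shows that Lemma \ref{chain} applies to $F$ at time $t$ with
\[
r=2^{-L(k,s)},\qquad h=h_k,\qquad\sigma=20(1+w),\qquad\kappa=10C_1a2^k .
\]
Here $\theta=C_2\sqrt{10C_1c}$, and we fix $c$ so that $40\theta\le0.001$. Outside the exceptional event, all $x,y\in F$ with $|x-y|\le2^{-L(k,s)}$ then satisfy
\begin{equation}\label{expand}
\sup_{t\le t'\le t+6h_k}|\phi_{t,t'}(x)-\phi_{t,t'}(y)|<2^{-L(k,s)+0.01+0.001w(k,s)}.
\end{equation}
As $2^kw^2\ge K^2$, the exceptional probabilities of all nodes total at most $18e^{-aK^2}\sum_k2^ke^{-a2^k}$. So almost surely \eqref{expand} holds at all nodes for all large $K$.

\step{Step 4: Solutions satisfy the constraints.}
Take $y_s=Y_s$. At level $K$, compare $X^{s-h_K}$ with the path that follows $Y$ on $[s-h_K,s]$ and $X^s$ afterwards. They start at the same point and stay within $8Mh_K$ of each other up to time $s+3h_K$. By Corollary \ref{approx}, their distance is at most $4h_K^{1.04}+8\cdot4^{-K}<2^{-1.03K}$ for large $K$. So the constraints of level $K$ hold.

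Suppose that some constraint fails, and let $t^*$ be the first time at which this happens. Among those failing at $t^*$, choose one of highest level. It belongs to a node $(k-1,s)$ with $k\le K$, $s\ge4h_k$ and $t^*\in[s,s+6h_k]$. Let $\tilde s$ be $s$ or $s-h_k$. Then $w(k-1,s)\ge1.1\,w(k,\tilde s)$, so
\[
L(k,\tilde s)-0.01-0.001w(k,\tilde s)\ge L(k-1,s)+1 .
\]
If $t^*\le\tilde s+h_k$, the constraint at $(k,\tilde s)$ holds at $t^*$ by our choice of level. Otherwise all constraints hold up to time $\tilde s+h_k$, and \eqref{expand} applies at the node $(k,\tilde s)$. In both cases
\[
|X^{\tilde s}_{t^*}-X^{\tilde s-h_k}_{t^*}|<\tfrac12\,2^{-L(k-1,s)}.
\]
Adding these bounds for the two values of $\tilde s$ shows that the chosen constraint holds at $t^*$, a contradiction.

Finally let $t\in\D_K\cap[s_1,h_m]$ and pass from $s_1$ to $t$ along the binary expansion of $t-s_1$. Each step is controlled at time $t$ by a constraint, and each level occurs at most once. Since $X^t_t=Y_t$, we get $|Y_t-X^{s_1}_t|\le\sum_{k>m}2^{-1.01k-0.01K}\le2^{-0.01K}$.
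\end{proof}

\begin{thm}\label{nobranch}
Assume \eqref{trace} and let $b$ be bounded and Borel. Almost surely, \eqref{eq} has a solution from every $(s,x)$, and the following holds. If $Y$ is a solution started strictly before time $s$, then it is the only solution from $(s,Y_s)$, and
\begin{equation}\label{limit}
Y_t=\lim_{k\to\infty}\phi^k_{s,t}(Y_s)\qquad\text{for all }t\ge s .
\end{equation}
\end{thm}

\begin{proof}
Existence is Lemma \ref{closed}. Suppose that $Y'$ is a different solution from $(s,Y_s)$, and extend it backwards by $Y$. Let $t^*\ge s$ be the last time up to which $Y$ and $Y'$ agree. For large $m$ we can choose $s_0$ in Proposition \ref{shadow}, later than the starting time of $Y$, with $s_1\le t^*<s_0+h_m$. Then $Y=Y'$ up to $s_0+h_m$, a contradiction. The paths $\phi^k_{s,\cdot}(Y_s)$ form a relatively compact family, and every limit point is a solution by Lemma \ref{closed}. This gives \eqref{limit}.
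\end{proof}

Let $\cA_t$ be the set of values $Y_t$ of those solutions on all of $\R$ for which $Y-Z$ is bounded. It is a pullback attractor in the sense of \cite{CF94}, although the dynamics may be multivalued.

\begin{thm}\label{attractor}
Assume \eqref{trace} and let $b$ be Borel with $|b|\le M$. Almost surely the following statements hold.
\begin{enumerate}
\item[(i)] Every $\cA_t$ is non-empty and compact. Each point of $\cA_s$ has a unique solution, and these solutions map $\cA_s$ onto $\cA_t$ for $t\ge s$.
\item[(ii)] For all $t$ and $R$, $\operatorname{dist}(Y_t,\cA_t)\to0$ as $s\to-\infty$, uniformly over all solutions from points $(s,x)$ with $|x|\le R$.
\end{enumerate}
Moreover, there is an absolute constant $C_*$ such that, for each $t$, almost surely
\[
\limsup_{r\to0}\frac{\log\cN(\cA_t,r)}{\log(1/r)}\le35n_*+8,
\]
with $n_*$ as in \eqref{dim}.
\end{thm}

\begin{proof}
Stationarity, Fernique's theorem and the Borel--Cantelli lemma give $e^{\lambda_1s}|Z_s|\to0$ as $s\to-\infty$. Consider solutions from $(s_i,x_i)$ with $s_i\to-\infty$ and $|x_i|\le R$. By \eqref{apriori} and Lemma \ref{closed}, a subsequence converges locally uniformly to a solution on $\R$ with $|Y-Z|\le M/\lambda_1$. This proves (ii) and shows that $\cA_t$ is non-empty. Every solution in the definition of $\cA_t$ satisfies $|Y-Z|\le M/\lambda_1$, so the same argument gives compactness. The rest of (i) follows from Theorem \ref{nobranch}.

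Now take $R=M/\lambda_1$ and $s<t$. By \eqref{limit}, every point of $\cA_t$ is a limit of points of $\phi^k_{s,t}(\cB_s)$. Considering a maximal subset of $\cA_t$ with mutual distances greater than $2r$, we get
\[
\cN(\cA_t,2r)\le\liminf_k\cN\big(\phi^k_{s,t}(\cB_s),r\big).
\]
Let $C_*\ge1/c_1$ and $a=1/(C_*M^2)$. Then $N(\lambda)\le a\lambda+n_*$ for all $\lambda$. Apply Proposition \ref{cover} with $r=R$ and $\nu=1$, use Fatou's lemma, and let $s\to-\infty$. The result is
\[
\E\cN(\cA_t,2R\,2^{-j})\le e^{(24n_*+5)j}.
\]
By Markov's inequality and the Borel--Cantelli lemma, the dimension is almost surely at most $(24n_*+5)/\log2\le35n_*+8$.
\end{proof}

\section{A threshold for stochastic flows}

It remains to decide when solutions can branch at their initial instant. We enlarge $C_*$ if necessary.

\begin{thm}\label{flow}
Suppose that $\liminf\lambda_n/(n\log^2n)>C_*M^2$, and let $b$ be Borel with $|b|\le M$. Almost surely, \eqref{eq} has exactly one solution $\Phi_{s,\cdot}(x)$ from every $(s,x)\in\R\times H$. The map $(s,t,x)\mapsto\Phi_{s,t}(x)$ is continuous, $\Phi_{s,t}$ is $\cF_t$-measurable, and $\Phi_{r,t}\circ\Phi_{s,r}=\Phi_{s,t}$ for $s\le r\le t$.
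\end{thm}

\begin{proof}
Put $a_k=10/(C_*M^2k^2)$. The hypothesis gives $N(\lambda)\le a_k\lambda$ for $\lambda\ge2^k$ when $k$ is large. Fix $R$.

\step{Step 1: One time scale.}
For a smooth flow $\phi$, let $F_k(s)=\phi_{s-h_k,s}(\cB_{s-h_k})$. Let $G_m(\phi)$ be the event that, for all $k\ge m$, $s\in\D_k\cap[-R,R]$, $L\ge k/2$ and $x,y\in F_k(s)$,
\begin{equation}\label{onescale}
|x-y|\le2^{-L}\quad\Longrightarrow\quad\sup_{s\le t\le s+6h_k}|\phi_{s,t}(x)-\phi_{s,t}(y)|\le2^{-L(1-1/(2k))}.
\end{equation}
For large $k$ and $l\ge L$, \eqref{cover2} gives $\log\E\cN(F_k(s),2^{-L-l})\le9C_1a_k2^kl^2$. Apply Lemma \ref{chain} with $r=2^{-L}$, $\sigma=L$ and $L\in\frac1{16}\mathbb Z$. If $C_*$ is large enough, then $\theta\le1/(8k)$. The expansion factor is then at most $2^{L/(4k)}(1+2^{4-L})$, except with probability $18e^{-L^2}$. Rounding a general $L$ down costs a further factor $2^{1/16}$. Since $L/(4k)\ge1/8$, this gives \eqref{onescale}. Summing over $L$, $s$ and $k$ shows that $\P[G_m(\phi)]\to1$ as $m\to\infty$, uniformly in $\phi$.

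\step{Step 2: All time scales.}
Work on $G_m(\phi)$ with $m\ge2$. Let $|s|\le R-1$ and $x,y\in\cB_s$ with $|x-y|\le2^{-K}$, where $K\ge m$ and $2^{K/2}\ge1+4M$. Let $s_k$ be the point of $\D_k$ in $[s+h_k,s+2h_k)$. Then $\phi_{s,s_k}(\cB_s)\subset F_k(s_k)$ and $0<s_{k-1}-s_k<3h_k$.

Up to time $s_K$, the two trajectories are within $(1+4M)2^{-K}\le2^{-K/2}$ of each other. Define $L_K=K/2$ and $L_{k-1}=L_k(1-1/(2k))$. As $1-1/(2k)\ge\sqrt{1-1/k}$, we have $L_k\ge\frac12\sqrt{kK}\ge k/2$. So \eqref{onescale} can be applied at $s_K,s_{K-1},\dots,s_m$ in turn, and
\begin{equation}\label{modulus}
\sup_{s\le t\le s+h_m}|\phi_{s,t}(x)-\phi_{s,t}(y)|\le2^{-\sqrt K/2}.
\end{equation}

\step{Step 3: The drift $b$.}
By Step 1 and Fatou's lemma, there is almost surely an $m$ such that $G_m(\phi^n)$ occurs for infinitely many $n$. Let $Y,Y'$ be solutions from points of $\cB_s$, with $|s|<R-1$ and $|Y_s-Y'_s|<2^{-K}$. Apply \eqref{modulus} and \eqref{limit} at times $s'>s$ and let $s'\downarrow s$. This gives $|Y-Y'|\le2^{-\sqrt K/2}$ on $[s,s+h_m]$.

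Since $K$ and $R$ are arbitrary, uniqueness follows, and with it the flow identity. By composition, $\Phi_{s,t}$ is uniformly continuous on bounded sets, locally uniformly in $(s,t)$. By \eqref{eq}, $\Phi_{s,s'}(x)\to x$ as $s'-s\to0$, locally uniformly in $s$. These facts give joint continuity. Finally, uniqueness and Lemma \ref{closed} give $\Phi=\lim_n\phi^n$ pointwise, and hence measurability.
\end{proof}

The threshold has a simple meaning. Near time $t$, an initial datum can still supply about $\log(1/t)$ digits from each of about $N(t^{-1}\log(1/t))$ modes. Describing one Brownian coordinate on $[t,2t]$ to precision $Mt$ takes about $1/(M^2t)$ digits. Below the threshold, a drift can read such a description from the initial datum and use it to cancel the noise.

\begin{thm}\label{counter}
There is an absolute constant $c_*>0$ with the following property. Assume \eqref{trace} and $\limsup\lambda_n/(n\log^2n)<c_*M^2$. Then there is a Borel drift $b\colon\R\times H\to\R e_1$ with $|b|\le M$ such that, almost surely, a dense set of points $x\in H$ has at least two solutions from $(0,x)$. For any choice of solutions $Y^y$ from $(0,y)$ and any $t>0$, the map $y\mapsto Y^y_t$ is discontinuous at these points. Each $b(t,\cdot)$ is a $C^\infty$ function of two coordinates.
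\end{thm}

\begin{proof}
\textbf{Step 1: The drift.}
For $k\ge1$ put
\[
\eps_k=Mh_k/4,\qquad\ell_k=\lceil k/25\rceil,\qquad m_k=\big\lceil10^5\,2^k/(M^2\ell_k)\big\rceil .
\]
Split $\{2,3,\dots\}$ into consecutive blocks of sizes $m_1,m_2,\dots$. Divide $[h_k,2h_k)$ into $m_k\ell_k$ equal cells. Label them by the pairs $(n,i)$ with $n$ in the $k$-th block and $0\le i<\ell_k$. For the cell $I$ with label $(n,i)$, let $\gamma_I=2^{3k/5}32^i\le2^{4k/5}$ and
\[
b(t,y)=Me^{-\lambda_1t}\sin\big(\eps_k^{-1}e^{\lambda_1t}y_1+\gamma_Ie^{\lambda_nt}y_n\big)\,e_1,\qquad t\in I .
\]
Set $b=0$ for $t\notin(0,1)$.

For large $k$, the indices in the $k$-th block are at most $C2^k/(M^2k)$ with an absolute $C$. For these indices $\lambda_n\le Cc_*k2^k$. We fix $c_*$ so small that
\begin{equation}\label{freq}
\gamma_Ie^{\lambda_nt}\le2^{9k/10}\qquad\text{for }t\in I\text{ and all large }k .
\end{equation}

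Let $\zeta^n_t=\int_0^te^{\lambda_nr}\d W^n_r$. A solution from $(0,x)$ has $e^{\lambda_nt}Y^n_t=x_n+\zeta^n_t$ for $n\ge2$. In terms of $v_t=e^{\lambda_1t}Y^1_t-x_1-\zeta^1_t$, equation \eqref{eq} on $[0,1]$ is equivalent to $v_0=0$ and
\begin{equation}\label{ode}
\dot v=M\sin\big(v/\eps_k+\gamma_Ix_n+\chi^I_t\big),\qquad\chi^I_t:=(x_1+\zeta^1_t)/\eps_k+\gamma_I\zeta^n_t,\qquad t\in I .
\end{equation}

\step{Step 2: Good cells.}
Call $I$ good if $|\chi^I_t-\chi^I_{t_I}|\le\pi/24$ on $I$, where $t_I$ is its left endpoint. This does not depend on $x$. We have $|I|\le10^{-5}M^2h_k^2$. By \eqref{freq}, for large $k$ the increment of $\chi^I$ over $I$ has variance at most $2|I|/\eps_k^2\le32\cdot10^{-5}$. Doob's inequality shows that $I$ is bad with probability at most $1/32$. These events are independent for different cells. By Hoeffding's inequality and the Borel--Cantelli lemma, there is almost surely a $k_0$ such that, for every $k\ge k_0$, at most a fraction $1/16$ of the cells in $[h_k,2h_k)$ are bad.

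\step{Step 3: The initial datum.}
Take any finitely supported vector, and enlarge $k_0$ so that the blocks with $k\ge k_0$ avoid its support. We obtain $x$ by changing the coordinates in these blocks. For $n$ in the $k$-th block, choose $x_n$ with $|x_n|\le2\pi2^{-3k/5}$ and
\[
\operatorname{dist}\big(\gamma_Ix_n+\chi^I_{t_I},\,2\pi\mathbb Z\big)\le\pi/24\qquad\text{for all cells }I\text{ labelled }(n,i),\ 0\le i<\ell_k .
\]
This is possible by nested intervals. Indeed, multiplication by $32$ turns an interval of length $\pi/12$ into one of length greater than $2\pi+\pi/12$. Since $\sum_km_k2^{-6k/5}<\infty$, we have $x\in H$, and the change tends to zero as $k_0\to\infty$. So the points obtained in this way are dense.

\step{Step 4: Two solutions.}
Let $k\ge k_0$. On $[h_k,2h_k]$ put $\psi=v/\eps_k$ and measure time in units of $h_k$. Then $\psi'=4\sin(\psi+\vartheta)$, where $|\vartheta|\le\pi/12$ modulo $2\pi$ on good cells. Hence $\psi'\ge2$ on good cells whenever $\psi\in[\pi/4,3\pi/4]$. The bad cells move $\psi$ by at most $1/4<\pi/12$ in total.

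Suppose that $\psi\ge\pi/3$ at the start. Then $\psi$ stays above $\pi/4$. If it is ever at least $3\pi/4$, it ends above $2\pi/3$. Otherwise it gains at least $2\cdot\frac{15}{16}-\frac14>\frac\pi3$, with the same conclusion. As $\eps_{k-1}=2\eps_k$, we have shown that
\[
v(h_k)\ge\tfrac\pi3\eps_k\quad\Longrightarrow\quad v(h_{k-1})\ge\tfrac\pi3\eps_{k-1}.
\]
The same holds for $-v$.

For $K>k_0$, solve \eqref{ode} from time $h_K$ with the values $\pm\frac\pi3\eps_K$. These solutions are $M$-Lipschitz in time. Along a subsequence they converge, as $K\to\infty$, to solutions $v^\pm$ with $v^\pm_0=0$ and $\pm v^\pm(h_k)\ge\frac\pi3\eps_k$ for all $k\ge k_0$.

Equation \eqref{ode} is Lipschitz in $v$ away from $t=0$, so its solutions cannot meet at positive times. Hence $v^+_t>v^-_t$ for all $t>0$. A solution from $(0,x\pm\sigma e_1)$, $\sigma>0$, corresponds to a solution of \eqref{ode} with $v_0=\pm\sigma$, which lies above $v^+$ or below $v^-$ respectively. Thus
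\[
|Y^{x+\sigma e_1}_t-Y^{x-\sigma e_1}_t|\ge e^{-\lambda_1t}(v^+_t-v^-_t)>0\qquad\text{for every }\sigma>0,
\]
which proves the discontinuity.
\end{proof}

The exceptional initial data necessarily depend on the noise. For a fixed $x$, condition on $(W^n)_{n\ge2}$ and make a deterministic time change. Equation \eqref{ode} then becomes a scalar equation with bounded drift and Brownian noise, which has almost surely only one solution by \cite{Dav07}.

\end{document}
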